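\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Away-Steps Can Hurt: Sharp Condition-Number Bounds\\
for Frank-Wolfe on Tyler's M-estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Danon and Garber proposed Frank-Wolfe algorithms for Tyler's M-estimator in $\R^p$. For their variant with away-steps (AFW) they proved a linear rate that scales with $\kappa^2$, where $\kappa$ is the largest condition number on the initial level set. For the standard variant (FW) they proved only a sublinear rate, also polynomial in $\kappa$. We ask whether the away-steps help, and show that on ill-conditioned data they can be severely harmful. FW converges linearly under the standard existence assumption alone. In every fixed dimension it halves the error within $O(\log^{p-1}\kappa)$ iterations, and the exponent $p-1$ is sharp. In contrast, every data set, once stretched along a generic direction, forces AFW to make $\Omega(\kappa)$ iterations, even with exact eigenvectors. With approximate eigenvectors AFW can require $\Omega(\kappa^2)$ iterations, which matches the known upper bound. For $n\geq p^2$ points in general position, FW remains polylogarithmic in $\kappa$ when started from the identity.
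\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be nonzero vectors in $\R^p$, $p\geq2$. Their Tyler's M-estimator (TME) \cite{tyler} is the minimizer $Q^*$, over positive definite matrices of trace $p$, of the scale-invariant function
\begin{align}\label{eq:f}
f(Q)=\frac pn\sum_{i=1}^n\log(x_i^\top Q^{-1}x_i)+\log\det Q .
\end{align}
We make the following standard assumption throughout.

\begin{assumption}\label{ass:TME}
For $0<k<p$, every $k$-dimensional subspace contains fewer than $kn/p$ data-points.
\end{assumption}

Under this assumption $Q^*$ exists and is unique, and the level sets of $f$ are compact once the trace is fixed (see \cite{wz} and \cite[Lemma 1]{dg}). Given an initial point $Q_0$, let $\mL=\{Q\succ0: f(Q)\leq f(Q_0)\}$. We denote by $\kappa_0$ the largest condition number of a matrix in $\mL$, and by $\kappa_*$ the condition number of $Q^*$.

Danon and Garber \cite{dg} introduced three rank-one methods for minimizing \eqref{eq:f}: standard Frank-Wolfe (FW), Frank-Wolfe with away-steps (AFW), and a geodesic version of the latter (GAFW). Under an additional spanning assumption they proved linear rates for AFW and GAFW. The rate of GAFW has no factor of $\kappa_0$, while that of AFW has a factor $\kappa_0^2$. For FW they obtained an $O(1/\epsilon^2)$ bound with a constant at least quadratic in $\kappa_0$. Their experiments nevertheless showed FW ahead of AFW, which they suggested could be due to small step-sizes in the away-steps.

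The TME is equivariant under linear maps of the data, but FW and AFW are not, since they use Euclidean eigenvectors of the gradient. It is therefore natural to ask: \emph{how much does each method really pay for ill-conditioned data, and do away-steps lower this price or raise it?} We prove the following.
\begin{itemize}
\item FW converges linearly under Assumption \ref{ass:TME} alone. In fixed dimension its iteration count scales with $\log^{p-1}\kappa_0$. A second bound is linear in $\kappa_0$ and polynomial in $p$ (Theorem \ref{thm:fw}).
\item Under a spanning assumption, FW is polylogarithmic in $\kappa_*$ also from $Q_0=I$ (Theorem \ref{thm:cold}).
\item Every data set has linear images on which AFW needs $\Omega(\kappa_0)$ iterations, however its eigenvectors are computed. For $p\geq3$, admissible approximate eigenvectors can raise this to $\Omega(\kappa_0^2)$ (Theorem \ref{thm:afw}).
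\item The exponent $p-1$ for FW is optimal in every dimension (Theorem \ref{thm:fwlow}).
\end{itemize}
Thus, on the same instances, FW is polynomial in $\log\kappa_0$ and AFW is exponential in it. Table \ref{tab} collects the bounds.

\begin{table}[h]
\centering
\caption{Worst-case dependence on $\kappa_0$ of the number of iterations needed to reach a fixed small error. The dimension and all linearly invariant parameters are held fixed.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
variant & linear rate in \cite{dg} & this paper\\ \hline
FW & none & $\Theta(\log^{p-1}\kappa_0)$\\ \hline
AFW, exact eigenvectors & $O(\kappa_0^2)$ & $\Omega(\kappa_0)$\\ \hline
AFW, approximate eigenvectors, $p\geq3$ & $O(\kappa_0^2)$ & $\Theta(\kappa_0^2)$\\ \hline
\end{tabular}
\end{table}

We do not claim that FW is the best way to compute the TME. GAFW is linearly invariant, and so is Tyler's fixed-point iteration, which converges quickly on elliptical samples \cite{fm,lr}. Our point is that FW overcomes ill-conditioning with no preconditioning, and that away-steps destroy this ability.

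These results also bear on the general theory of Frank-Wolfe methods. Gu\'elat and Marcotte \cite{gm} showed that FW converges linearly for a smooth and strongly convex objective with an interior minimizer, so some linear rate is to be expected here. Their bound is polynomial in the ratio between the diameter and the distance of the minimizer from the boundary, and in our setting this ratio is at least of order $\kappa_*$. The recent linearly convergent method of Garber \cite{garber} for the spectrahedron likewise has a bound inversely proportional to the smallest nonzero eigenvalue of the solution. For convex logarithmically-homogeneous barriers, Zhao and Freund \cite{zf} proved affine-invariant but sublinear rates. Over polytopes, away-steps are a standard way to make such rates linear \cite{lj,zhao}. We know of no earlier linear rate for FW that is polylogarithmic in the distance to the boundary, and of no comparable separation in favor of FW.

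We use the following notation. For a symmetric matrix $M$ and a vector $z$, we write $M[z]=z^\top Mz$. We denote by $\|\cdot\|$ the Euclidean or spectral norm, by $\|\cdot\|_F$ the Frobenius norm, and by $\ip{\cdot}{\cdot}$ the trace inner product. We set $h(Q)=f(Q)-f(Q^*)$ and $h_t=h(Q_t)$.

\section{Frank-Wolfe Steps and the Geometry of Tyler's Objective}\label{sec:alg}

We first recall the algorithms of \cite{dg}. Fix $\beta\in[0,1)$ and let $\theta=1-\beta$. On iteration $t$, any unit vector $v_t$ that satisfies the relevant condition below may be chosen:
\begin{align}
-\nabla f(Q_t)[v_t]&\geq\theta\lambda_t,\quad\text{where }\lambda_t:=-\lmin(\nabla f(Q_t)), &&\text{(FW)}\label{eq:fw}\\
|\nabla f(Q_t)[v_t]|&\geq\theta\|\nabla f(Q_t)\|. &&\text{(AFW)}\label{eq:afw}
\end{align}
Both variants then set
\begin{align}\label{eq:step}
Q_{t+1}=Q_t+\eta_t\frac{v_tv_t^\top}{Q_t^{-1}[v_t]},\qquad \eta_t=-\frac{\nabla f(Q_t)[v_t]}{Q_t^{-1}[v_t]} .
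\end{align}
In \cite{dg} each iterate is also rescaled to have trace $p$. Rescaling changes neither $f$, nor $\eta_t$, nor the admissible vectors $v_t$, so we omit it. An away-step is a step with $\eta_t<0$. FW has $\eta_t\geq0$, so its iterates increase in the positive semidefinite order. A run stops if it reaches a minimizer.

For $Q\succ0$, let $y_i=Q^{-1/2}x_i/\|Q^{-1/2}x_i\|$. The geodesic gradient and Hessian are
\begin{align*}
G(Q)&=Q^{1/2}\nabla f(Q)Q^{1/2}=I-\frac pn\sum_{i=1}^ny_iy_i^\top,\\
H_Q(X)&=\frac{d^2}{dq^2}f(Q^{1/2}e^{qX}Q^{1/2})\Big|_{q=0}=\frac pn\sum_{i=1}^n\left(\|Xy_i\|^2-X[y_i]^2\right)\geq0 ,
\end{align*}
where $X$ is symmetric. One may use any factor $R$ with $RR^\top=Q$ instead of $Q^{1/2}$, that is, $y_i\propto R^{-1}x_i$ and $G=R^\top\nabla f(Q)R$. This only rotates these objects. In particular, $f$ is convex along the geodesics $q\mapsto Re^{qX}R^\top$, and $\mL$ contains the geodesic between any two of its points.

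The proof of Lemma 3 in \cite{dg} shows that the step \eqref{eq:step} satisfies $h_t-h_{t+1}\geq\eta_t^2/(2+2|\eta_t|)$. Since $|\eta_t|\leq\|G(Q_t)\|\leq p-1$, we have
\begin{align}\label{eq:descent}
h_t-h_{t+1}\geq\frac{\eta_t^2}{2p}.
\end{align}

\begin{definition}
Let $\sigma$ be the largest number in $[0,1]$ such that $H_Q(X)\geq\sigma\|X\|_F^2$ for all $Q\in\mL$ and all traceless $X$. For an invertible matrix $T$, the \emph{$T$-image} of an instance has data $Tx_1,\dots,Tx_n$ and initial point $TQ_0T^\top$.
\end{definition}

The objective of the $T$-image at $TQT^\top$ equals $f(Q)$ plus a constant. Hence $h_0$ and $\sigma$ are the same for all images of an instance, whereas $\kappa_0$ can be arbitrarily large. The sample covariance $\frac1n\sum_ix_ix_i^\top$ transforms in exactly this way. So, for an elliptical sample and this initial point, the distribution of $(h_0,\sigma)$ does not depend on the shape matrix.

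Let $g(Q)=\|G(Q)\|_F/p$. Let $\varrho(Q)=\|X\|_F$, where $X$ is the traceless matrix for which $Q^{1/2}e^XQ^{1/2}$ is proportional to $Q^*$. The next lemma records standard consequences of strict geodesic convexity \cite{amr,wz}. It is proved in the appendix.

\begin{lemma}\label{lem:basic}
It holds that $\sigma>0$, and every $Q\in\mL$ satisfies
\[
\varrho(Q)\leq\sqrt{2h(Q)/\sigma},\qquad
\frac{\sqrt{2\sigma h(Q)}}{p}\leq g(Q)\leq\min\{\lmax(G(Q)),-\lmin(G(Q))\}\leq1 .
\]
Moreover, $\lambda_t\geq g(Q_t)/\lmax(Q_t)$.
\end{lemma}

\section{Linear Convergence of FW}\label{sec:fw}

\begin{theorem}[Polylogarithmic linear rate]\label{thm:fw}
There is a quantity $B$, bounded by a universal polynomial in $p$, $1/\theta$ and $1/\sigma$, such that for every $\epsilon\in(0,h_0)$, every run of FW satisfies $h_t\leq\epsilon$ for all
\[
t\geq\min\left\{\big(B\log_2(4\kappa_0)\big)^{p-1},\ \frac{3p^5\kappa_0}{\theta^2\sigma}\right\}\cdot\left\lceil\log_2\frac{h_0}{\epsilon}\right\rceil .
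\]
\end{theorem}

\begin{remark}
By Lemma \ref{lem:basic}, $\kappa_*\leq\kappa_0\leq\kappa_*\exp(2\sqrt{2h_0/\sigma})$. The two condition numbers thus agree up to an invariant factor.
\end{remark}

If we keep $Q_0=I$ while the data become ill-conditioned, the level set grows and $\sigma$ may tend to zero. The following assumption removes this difficulty. It holds whenever $n\geq p^2$ and every $p$ data-points are linearly independent.

\begin{assumption}\label{ass:span}
Every collection of at least $n/p$ data-points spans $\R^p$.
\end{assumption}

\begin{theorem}[Initialization at the identity]\label{thm:cold}
Suppose Assumption \ref{ass:span} holds. For every $\epsilon\in(0,1)$, every run of FW from $Q_0=I$ satisfies $h_t\leq\epsilon$ for all
\[
t\geq C\log^{p-1}(2\kappa_*)\log(2\kappa_*/\epsilon).
\]
The constant $C$ depends on $\beta$ and on the data, and is unchanged by invertible linear maps of the data.
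\end{theorem}

Both proofs are completed in the appendix. They have two ingredients. The first bounds the sum of the step-sizes. The second, which is the key step, bounds the number of iterations that FW can spend on a short piece of its path.

\begin{lemma}\label{lem:length}
Consider a run of FW and times $s<t$. Suppose that $g(Q_\tau)\geq\gamma>0$ for all $s\leq\tau<t$, and that $\varrho(Q_s),\varrho(Q_t)\leq\bar\varrho$. Then
\[
\sum_{\tau=s}^{t-1}\eta_\tau\leq\Lambda:=2p^2\bar\varrho+\frac{2p^3h_s}{\theta\gamma}.
\]
\end{lemma}
\begin{proof}
Step $\tau$ increases $\log\det Q$ by $\log(1+\eta_\tau)\geq\eta_\tau/p$. By \eqref{eq:fw} and Lemma \ref{lem:basic}, it increases the trace by
\[
\frac{\eta_\tau}{Q_\tau^{-1}[v_\tau]}\leq\frac{\eta_\tau^2}{\theta\lambda_\tau}\leq\frac{\eta_\tau^2}{\theta\gamma}\Tr Q_\tau .
\]
The scale-invariant function $\Psi(Q)=\log\det Q-p\log\Tr Q$ satisfies $|\Psi(Q)-\Psi(Q^*)|\leq p\varrho(Q)$. Therefore
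\[
\frac1p\sum_\tau\eta_\tau-\frac{p}{\theta\gamma}\sum_\tau\eta_\tau^2\leq\Psi(Q_t)-\Psi(Q_s)\leq2p\bar\varrho .
\]
By \eqref{eq:descent} we have $\sum_\tau\eta_\tau^2\leq2ph_s$, and the lemma follows.
\end{proof}

\subsection{Counting the iterations in a short window}\label{sec:window}

To treat both theorems together, we use a notion of curvature that is weaker than $\sigma$. Let $\zeta$ be the largest number in $[0,1]$ such that
\begin{align}\label{eq:zeta}
\max\left\{H_Q(X),\ \|X^{1/2}G(Q)X^{1/2}\|\right\}\geq\zeta
\end{align}
for all $Q\in\mL$ and all $X\succeq0$ with $\lmax(X)=1$ and $\lmin(X)\leq1/2$. The value $H_Q(X)$ depends only on the traceless part of $X$, whose squared Frobenius norm is at least $1/8$. Hence $\zeta\geq\sigma/8$. We fix the constants
\[
L=\frac{7p}{\theta},\qquad c=\frac{\zeta}{32p^2},\qquad \delta=\frac{c}{36L},\qquad A=\frac{L}{\delta^2}.
\]
For $\gamma>0$, a \emph{$\gamma$-window} is an interval of iterations $\{t_0,\dots,t_1\}$ of FW on which $g(Q_t)\geq\gamma$ and for which $\sum_{t=t_0}^{t_1-1}\eta_t\leq\gamma/(4A)$.

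\begin{lemma}\label{lem:window}
A $\gamma$-window contains at most $\big(4pA^2\log_2(4\kappa_0)\big)^{p-1}$ iterations.
\end{lemma}

The idea is as follows. A step can be small only if a certain shifted gradient $M_t$ has a small eigenvalue. We show that if $M_t$ has at most $k$ small eigenvalues throughout an interval, then all $k$ can be much smaller still near at most $p$ times. Away from these times there are at most $k-1$ small eigenvalues, and we use induction on $k$.

\paragraph{Coordinates.} Fix a $\gamma$-window and let $W=Q_{t_0}$. Let $\Gamma(P)$ be the gradient of $P\mapsto f(W^{1/2}PW^{1/2})$. For $t$ in the window, define
\[
P_t=W^{-1/2}Q_tW^{-1/2},\qquad \Gamma_t=\Gamma(P_t)=W^{1/2}\nabla f(Q_t)W^{1/2},\qquad u_t=\frac{W^{-1/2}v_t}{\|W^{-1/2}v_t\|}.
\]
Since $Q_t\preceq Q_{t+1}\preceq(1+\eta_t)Q_t$, we have $I\preceq P_t\preceq2I$. The update becomes $P_{t+1}=P_t+\alpha_tu_tu_t^\top$, where $\alpha_t=\eta_t/P_t^{-1}[u_t]\in[\eta_t,2\eta_t]$. The definition of $\lambda_t$ and condition \eqref{eq:fw} give
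\begin{align}\label{eq:oracle}
\Gamma_t+\lambda_tW\succeq0,\qquad \theta\lambda_tW[u_t]\leq-\Gamma_t[u_t]\leq\alpha_t .
\end{align}
The distance between two iterations is $d(s,t)=|\Tr(P_t-P_s)|$, which is the sum of the $\alpha_\tau$ between them. The length $\ell(J)$ of an interval $J$ is the distance between its endpoints. The whole window has length at most $\gamma/(2A)\leq1/(2A)$. A direct calculation, given in the appendix, shows that
\begin{align}\label{eq:lip}
\|\Gamma(P)-\Gamma(P')\|\leq6p\|P-P'\|\qquad\text{whenever } I\preceq P,P'\preceq2I .
\end{align}
In particular, $\|\Gamma_t-\Gamma_s\|\leq6p\,d(s,t)$.

\paragraph{The shifted gradient.} Let $M_t=\Gamma_t+2\lambda_tW$, with eigenvalues $m_1(t)\leq\dots\leq m_p(t)$. By \eqref{eq:oracle}, we have $M_t\succeq\lambda_tW$ and $M_t[u_t]\leq2\alpha_t/\theta$. Together with Lemma \ref{lem:basic} and $W\preceq Q_t\preceq2W$, this gives
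\begin{align}\label{eq:m}
\mu:=\frac{\gamma}{2\kappa_0}\leq m_1(t)\leq\frac{2\alpha_t}{\theta},\qquad m_p(t)\geq\lmax(\Gamma_t)\geq\frac\gamma2 .
\end{align}
For $0\leq k\leq p-1$, call a subinterval $J$ of the window \emph{$k$-thin} if $m_{k+1}(t)\geq A\,\ell(J)$ for all $t\in J$.

For the next two lemmas, fix $k\geq1$ and a $k$-thin interval $J$ of length $\ell>0$. Let $t_*$ minimize $\lambda_t$ over $J$, and put $M=M_{t_*}$. Let $U$ be the span of the eigenvectors of $M$ that belong to its $p-k$ largest eigenvalues. Then
\begin{align}\label{eq:M}
M[w]\geq A\ell\|w\|^2\quad(w\in U),\qquad M[u_\tau]\leq L\ell\quad(\tau\in J,\ \tau<\max J).
\end{align}
The second bound holds since $M[u_\tau]\leq M_\tau[u_\tau]+6p\ell\leq2\ell/\theta+6p\ell$.

The first lemma says that steps cannot cancel each other. Its proof is in the appendix.

\begin{lemma}\label{lem:mono}
For all $s<t$ in $J$, there is $\tau\in\{s,\dots,t-1\}$ with $(\Gamma_t-\Gamma_s)[u_\tau]\geq c\,d(s,t)$.
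\end{lemma}

\begin{lemma}\label{lem:few}
Let $F\subseteq J$ satisfy $d(s,t)\geq A\max\{m_k(s),m_k(t)\}$ for all distinct $s,t\in F$. Then $|F|\leq p$.
\end{lemma}
\begin{proof}
Choose a basis of $U$ that is orthogonal for both of the positive definite forms $M$ and $W$. Let $\nu_1,\dots,\nu_{p-k}$ be the values of $M[\cdot]/W[\cdot]$ on this basis. Put $D=100L/c$ and $\iota(r)=|\{j:\nu_j\leq D\lambda_r\}|$. We show that $\iota(t)<\iota(s)$ for all $s<t$ in $F$. This gives $|F|\leq p-k+1\leq p$.

Fix such $s<t$, and let $d=d(s,t)$ and $b=d/A$. Let $u=u_\tau$ be the vector from Lemma \ref{lem:mono}. If $\|z-u\|\leq6\delta$, then $(\Gamma_t-\Gamma_s)[z]\geq cd-18L\delta d=cd/2$. Since $\Gamma_s+\lambda_sW\succeq0$ and $\Gamma_t\preceq M_t$, it follows that
\begin{align}\label{eq:star}
M_t[z]+\lambda_sW[z]\geq\frac{cd}{2}\qquad\text{whenever }\|z-u\|\leq6\delta .
\end{align}

For $r\in\{s,t\}$ we have $m_k(r)\leq b$. So there is a $k$-dimensional subspace $V_r$ on which $M_r[z]\leq b\|z\|^2$. On this subspace $M[z]\leq(b+6p\ell)\|z\|^2\leq L\ell\|z\|^2$. By \eqref{eq:M}, the component in $U$ of any $z\in V_r$ has norm at most $\delta\|z\|$. Hence $V_r$ projects bijectively onto $U^\perp$, and there is $z_r\in V_r$ with $z_r-u\in U$ and $\|z_r\|^2\leq2$. These vectors satisfy
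\begin{align}\label{eq:z}
\lambda_rW[z_r]\leq M_r[z_r]\leq2b,\qquad M[z_r]\leq2L\ell .
\end{align}
In particular $M[z_t-u]\leq8L\ell$, and \eqref{eq:M} gives $\|z_t-u\|\leq3\delta$.

If $\lambda_s\leq\lambda_t$, then \eqref{eq:star} at $z=z_t$ gives $4b\geq cd/2$, which is false. Thus $\lambda_t<\lambda_s$, and so $\iota(t)\leq\iota(s)$. Suppose that $\iota(t)=\iota(s)$. Then no $\nu_j$ lies in $(D\lambda_t,D\lambda_s]$. We can therefore split $w:=z_s-z_t\in U$ as $w=w_1+w_2$, where $w_1,w_2\in U$ are orthogonal for both $M$ and $W$, and
\[
D\lambda_sW[w_1]\leq M[w_1],\qquad M[w_2]\leq D\lambda_tW[w_2].
\]
Let $z=z_t+w_2=z_s-w_1$. Since $M[w_2]\leq M[w]\leq8L\ell$, we have $\|w_2\|\leq3\delta$. So \eqref{eq:star} applies to $z$.

We now bound both terms in \eqref{eq:star} from above. By \eqref{eq:lip} and \eqref{eq:M}, the inequalities $M/2\preceq M_t\preceq2M+2\lambda_tW$ hold as quadratic forms on $U$. Since $\lambda_t<\lambda_s$, \eqref{eq:z} gives $\lambda_tW[w]\leq8b$. Hence $M_t[w_2]\leq(2D+2)\cdot8b\leq32Db$, and
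\[
M_t[z]\leq2M_t[z_t]+2M_t[w_2]\leq4b+64Db .
\]
Next, $M_t[z_s]\leq M_s[z_s]+2Ld$, so $M[w]\leq2M_t[w]\leq2(8b+4Ld)\leq10Ld$. Hence
\[
\lambda_sW[z]\leq2\lambda_sW[z_s]+2\lambda_sW[w_1]\leq4b+\frac{20Ld}{D}=4b+\frac{cd}5 .
\]
The sum of the two bounds is at most $72Db+cd/5\leq2cd/5$, which contradicts \eqref{eq:star}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
By \eqref{eq:m}, the window is $(p-1)$-thin. A $0$-thin interval $J$ contains only one iteration, because $t,t+1\in J$ would give $\ell(J)\geq\alpha_t\geq\theta A\,\ell(J)/2>\ell(J)$. It thus suffices to cover each $k$-thin interval $J$, $k\geq1$, by at most $4pA^2\log_2(4\kappa_0)$ intervals that are $(k-1)$-thin. We use a Whitney-type dyadic decomposition.

Scan the iterations $r\in J$ in order of increasing $m_k(r)$. Add $r$ to a set $F$ if its distance from every current element of $F$ is at least $Am_k(r)$. By Lemma \ref{lem:few}, $|F|\leq p$. By construction and \eqref{eq:m},
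\[
m_k(r)\geq\max\{\mu,\ d(r,F)/A\}\qquad\text{for all }r\in J .
\]
Split $J$ into at most $2p$ intervals according to the nearest element of $F$ and the side on which it lies. Split each of these into the group with $d(r,F)\leq A\mu$ and the groups with $2^{i-1}A\mu<d(r,F)\leq2^iA\mu$, $i\geq1$. Since $\ell(J)\leq A\mu\kappa_0$, there are at most $\log_2(4\kappa_0)$ nonempty groups in each. For every group there is a number $m$ such that the group has length at most $Am$ and $m_k\geq m$ on it. Cut the group into at most $2A^2$ intervals of length at most $m/A$. Each of them is $(k-1)$-thin.
\end{proof}

\begin{corollary}\label{cor:count}
Under the hypotheses of Lemma \ref{lem:length},
\[
t-s\leq\min\left\{\Big(1+\frac{4A\Lambda}{\gamma}\Big)\big(4pA^2\log_2(4\kappa_0)\big)^{p-1},\ \frac{\kappa_0\Lambda}{\theta\gamma}\right\}.
\]
\end{corollary}
\begin{proof}
Partition $\{s,\dots,t-1\}$ from left to right into maximal $\gamma$-windows. In every window but the last, the sum of $\eta_\tau$ over all its iterations exceeds $\gamma/(4A)$. Lemmas \ref{lem:length} and \ref{lem:window} then give the first bound. The second follows from Lemma \ref{lem:length} and $\eta_\tau\geq\theta\lambda_\tau\lmin(Q_\tau)\geq\theta\gamma/\kappa_0$.
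\end{proof}

\section{Lower Bounds for AFW and FW}\label{sec:low}

Fix any data satisfying Assumption \ref{ass:TME}, with TME $P^*$, and an initial point $P_0\succ0$. Let $\Pi$ be the orthogonal projection onto a nonzero proper subspace $E$. For $K\geq1$, the \emph{$K$-stretch along $E$} is the image of this instance under $T=\sqrt K\,\Pi+(I-\Pi)$. It has $\kappa_0=\Theta(K)$, while $h_0$ and $\sigma$ do not depend on $K$. By Theorem \ref{thm:fw}, FW reaches any fixed accuracy on it within $O(\log^{p-1}K)$ iterations.

\begin{theorem}[AFW is polynomial in the condition number]\label{thm:afw}
In each case below there are constants $\epsilon_0,c_0>0$ such that the stated conclusion holds on the $K$-stretch along $E$ for all large $K$.
\begin{enumerate}
\item Let $E=\operatorname{span}(e)$, where $P_0e$ and $P^*e$ are not parallel, and let $\beta\in[0,1)$. Then every run of AFW has $h_t>\epsilon_0$ for all $t\leq c_0K$.
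\item Let $\Pi P_0\Pi$ and $\Pi P^*\Pi$ be non-proportional, and let $\beta\in(0,1)$. Then some run of AFW has $h_t>\epsilon_0$ for all $t\leq c_0K^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Unless $P_0$ is already optimal, the first hypothesis holds for almost every $e$, and the second holds for almost every $E$ of any given dimension between $2$ and $p-1$.
\end{remark}

\begin{remark}
The second bound is tight. As in \cite{dg}, an AFW step has $|\eta_t|\geq\theta\|G(Q_t)\|/\kappa_0$. Together with \eqref{eq:descent} and Lemma \ref{lem:basic}, this gives $h_{t+1}\leq\big(1-\theta^2\sigma/(p\kappa_0)^2\big)h_t$ under Assumption \ref{ass:TME} alone.
\end{remark}

The reason for the first bound is the identity $\ip{Q}{\nabla f(Q)}=0$. On a stretched instance it forces $\nabla f(Q)[e]$ to be negligible compared with $\|\nabla f(Q)\|$. So AFW never steps in a direction close to $e$, and steps in other directions barely move the principal axis of the iterate.

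\begin{theorem}[The exponent $p-1$ is sharp]\label{thm:fwlow}
For every $p\geq2$ there are a constant $c_p>0$, an instance, and a family of its images with $\kappa_0\to\infty$, such that on each image some run of FW with exact eigenvectors has $h_t>h_0/2$ for all $t\leq c_p\log^{p-1}\kappa_0$.
\end{theorem}

On these instances FW behaves like a counter with $p-1$ digits. Each step on one coordinate disturbs the previous coordinate, which then takes $\Omega(\log\kappa_0)$ steps to repair. Both theorems are proved in the appendix.

\begin{remark}
Our bounds count iterations. With Lanczos iterations, an FW step may cost more than an AFW step \cite[Theorem 2]{dg}. However, either step can be computed in $O(np^2)$ time by forming the gradient and using a dense eigensolver. In fixed dimension the separation therefore also holds for running time.
\end{remark}

\section{Conclusions}

We have determined, in every fixed dimension, how the worst-case iteration count of FW for Tyler's M-estimator depends on the condition number. The dependence is polylogarithmic, and adding away-steps makes it polynomial. The constants in our polylogarithmic bound are large, and we did not try to optimize them. It remains open where the worst case of AFW with exact eigenvectors lies between $\kappa_0$ and $\kappa_0^2$. It would also be interesting to know which other objectives over the spectrahedron share this behavior.

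\begin{thebibliography}{11}
\bibitem{amr} C.~Auderset, C.~Mazza, and E.~A. Ruh. Angular Gaussian and Cauchy estimation. \emph{Journal of Multivariate Analysis}, 93(1), 2005.
\bibitem{dg} L.~Danon and D.~Garber. Frank-Wolfe-based algorithms for approximating Tyler's M-estimator. In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2206.09370.
\bibitem{fm} W.~C. Franks and A.~Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. In \emph{Conference on Learning Theory}, 2020.
\bibitem{garber} D.~Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.
\bibitem{gm} J.~Gu\'elat and P.~Marcotte. Some comments on Wolfe's `away step'. \emph{Mathematical Programming}, 35(1), 1986.
\bibitem{lj} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In \emph{Advances in Neural Information Processing Systems}, 2015.
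\bibitem{lr} L.~C. Lau and A.~Ramachandran. Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751, 2025.
\bibitem{tyler} D.~E. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{The Annals of Statistics}, 15(1), 1987.
\bibitem{wz} A.~Wiesel and T.~Zhang. Structured robust covariance estimation. \emph{Foundations and Trends in Signal Processing}, 8(3), 2015.
\bibitem{zhao} R.~Zhao. New analysis of an away-step Frank-Wolfe method for minimizing logarithmically-homogeneous barriers. arXiv:2305.17808, 2023.
\bibitem{zf} R.~Zhao and R.~M. Freund. Analysis of the Frank-Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. arXiv:2010.08999, 2020.
\end{thebibliography}

\appendix

\section{Proofs Missing from Section \ref{sec:alg}}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
If $H_Q(X)=0$, then every $y_i$ is an eigenvector of $X$. If $X$ is also traceless and nonzero, the data lie in the union of two complementary proper subspaces, which contradicts Assumption \ref{ass:TME}. Since $\mL$ is compact up to scaling, it follows that $\sigma>0$.

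Let $X$ be as in the definition of $\varrho=\varrho(Q)$, and let $\phi(q)=f(Q^{1/2}e^{qX}Q^{1/2})$. Then $\phi'(0)=\ip{G(Q)}{X}$, $\phi'(1)=0$, and $\phi''\geq\sigma\varrho^2$ on $[0,1]$. Expanding at the two endpoints gives
\[
\frac{\sigma\varrho^2}{2}\leq h(Q)\leq\|G(Q)\|_F\,\varrho-\frac{\sigma\varrho^2}2\leq\frac{\|G(Q)\|_F^2}{2\sigma}.
\]
Since $G=G(Q)$ is traceless,
\[
\|G\|_F\leq\|G-\lmin(G)I\|_F\leq\Tr(G-\lmin(G)I)=-p\lmin(G).
\]
The same argument applies to $-G$, and $G\preceq I$. Finally, let $z$ be a unit eigenvector of $G(Q_t)$ for its smallest eigenvalue. Then $v=Q_t^{1/2}z$ satisfies $\nabla f(Q_t)[v]\leq-g(Q_t)$ and $\|v\|^2\leq\lmax(Q_t)$, which gives the bound on $\lambda_t$.
\end{proof}

\section{Proofs Missing from Section \ref{sec:fw}}

\subsection{Proof of Eq.~\eqref{eq:lip}}
Let $Z=P^{-1}$, so that $I/2\preceq Z\preceq I$. For suitable fixed unit vectors $a_i$,
\[
\Gamma(P)=Z-\frac pn\sum_{i=1}^n\frac{Za_ia_i^\top Z}{Z[a_i]} .
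\]
We have $\|Za_i\|^2\leq Z[a_i]$ and $Z[a_i]\geq1/2$. So the derivative of the $i$th fraction with respect to $Z$, in a direction $\Delta$, has norm at most
\[
\frac{2\|\Delta\|\|Za_i\|}{Z[a_i]}+\frac{\|\Delta\|\|Za_i\|^2}{Z[a_i]^2}\leq(2\sqrt2+2)\|\Delta\| .
\]
Thus $\Gamma$ is $(1+5p)$-Lipschitz as a function of $Z$. It remains to note that $\|P^{-1}-P'^{-1}\|\leq\|P-P'\|$ for $P,P'\succeq I$. \qed

\subsection{Proof of Lemma \ref{lem:mono}}
Let $S=P_t-P_s=\sum_{\tau=s}^{t-1}\alpha_\tau u_\tau u_\tau^\top$ and $d=\Tr S$. It suffices to prove that $\ip{\Gamma_t-\Gamma_s}{S}\geq cd^2$.

By \eqref{eq:M}, $\ip MS\leq L\ell d$. Since $M\succ0$ and $\lmax(M)\geq A\ell$, this gives $\lmin(S)\leq\delta^2d$. Put $N=M+L\ell I$. By \eqref{eq:oracle} we have $-M\preceq\Gamma_{t_*}\preceq M$. Using \eqref{eq:lip} and $\ell\leq1/(2A)$, we obtain
\begin{align}\label{eq:N}
-N\preceq\Gamma(P)\preceq N\quad\text{for }P_s\preceq P\preceq P_t,\qquad \ip NS\leq2L\ell d\leq\delta^2d .
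\end{align}

Let $Y=P_s^{-1/2}SP_s^{-1/2}$ and $X=\log(I+Y)\succeq0$. The eigenvalues of $Y$ lie between the corresponding eigenvalues of $S/2$ and $S$, so $\|Y\|\leq d\leq1$. Hence
\[
\|X\|\geq\frac{d}{4p},\qquad \lmin(X)\leq\delta^2d\leq\frac{\|X\|}{2}.
\]
For $q\in[0,1]$, let $R_q=P_s^{1/2}e^{qX/2}$ and $P(q)=R_qR_q^\top$. This is the geodesic from $P_s$ to $P_t$. It satisfies $P_s\preceq P(q)\preceq P_t$ and $W^{1/2}P(q)W^{1/2}\in\mL$. Its velocity satisfies $P'(q)=R_qXR_q^\top\preceq2S$. By \eqref{eq:N},
\[
\big\|X^{1/2}R_q^\top\Gamma(P(q))R_qX^{1/2}\big\|\leq\ip{N}{R_qXR_q^\top}\leq2\delta^2d\leq8p\delta^2\|X\|<\zeta\|X\| .
\]
Apply \eqref{eq:zeta} to $X/\|X\|$, using the factor $W^{1/2}R_q$. The second term of the maximum is smaller than $\zeta$, so the first is at least $\zeta$. The second derivative of the objective along the geodesic is therefore at least $\zeta\|X\|^2\geq2cd^2$. Integrating gives
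\[
\ip{\Gamma_t}{P'(1)}-\ip{\Gamma_s}{P'(0)}\geq2cd^2 .
\]
For $y\geq0$, both $y-\log(1+y)$ and $(1+y)\log(1+y)-y$ lie in $[0,y^2/2]$. Hence $P'(0)=S-E_0$ and $P'(1)=S+E_1$, where $0\preceq E_0,E_1\preceq(d/2)S$. Using \eqref{eq:N} again,
\[
\ip{\Gamma_t-\Gamma_s}{S}\geq2cd^2-\ip{N}{E_0+E_1}\geq(2c-\delta^2)d^2\geq cd^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:fw}}
Fix $s$ with $h_s>0$. Let $t>s$ be such that $h_\tau>h_s/2$ for all $s\leq\tau<t$. By Lemma \ref{lem:basic}, the hypotheses of Lemma \ref{lem:length} hold with $\gamma=\sqrt{\sigma h_s}/p$ and $\bar\varrho=\sqrt{2h_s/\sigma}$. For these values,
\[
\frac\Lambda\gamma=\frac{2\sqrt2\,p^3}{\sigma}+\frac{2p^5}{\theta\sigma}\leq\frac{3p^5}{\theta\sigma}.
\]
Let $B=52p^6A^3/(\theta\sigma)$. Since $\zeta\geq\sigma/8$, we have $A=O(p^7\theta^{-3}\sigma^{-2})$, so $B$ is polynomially bounded. By Corollary \ref{cor:count}, $t-s$ is at most the minimum in the statement of the theorem. The error is therefore halved within this many iterations from any time $s$. Repeating this $\lceil\log_2(h_0/\epsilon)\rceil$ times proves the theorem. \qed

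\subsection{Proof of Theorem \ref{thm:cold}}
We first show that $\zeta$, unlike $\sigma$, is bounded below independently of the level set.

\begin{lemma}\label{lem:global}
Under Assumption \ref{ass:span}, there is $\zeta_\infty>0$ such that \eqref{eq:zeta} holds with $\zeta_\infty$ in place of $\zeta$ for all $Q\succ0$.
\end{lemma}
\begin{proof}
Otherwise there are $Q_j\succ0$ and admissible $X_j$ along which both terms in \eqref{eq:zeta} tend to zero. Pass to a subsequence on which $X_j\to X$, the unit vectors $y_i$ associated with $Q_j$ converge to limits $\bar y_i$, and $Q_j^{-1/2}/\|Q_j^{-1/2}\|\to R\neq0$. Then $Rx_i$ is a multiple of $\bar y_i$ for every $i$.

The subspace $V=\ker(X-I)$ is nonzero and proper. The Hessian term vanishes in the limit, so each $\bar y_i$ is an eigenvector of $X$ and lies in $V$ or in $V^\perp$. The gradient term also vanishes, so the compression of $I-\frac pn\sum_i\bar y_i\bar y_i^\top$ to $V$ is zero. Taking its trace shows that $V$ contains exactly $n\dim(V)/p$ of the $\bar y_i$. Hence each of $V$ and $V^\perp$ contains at least $n/p$ of them. By Assumption \ref{ass:span}, the range of $R$ is contained in both $V$ and $V^\perp$. This contradicts $R\neq0$.
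\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cold}]
Let $\sigma_1$ be the value of $\sigma$ for the level set $\{h\leq1\}$, and let $\varrho_1=\sqrt{2/\sigma_1}$. Both $\sigma_1$ and the best constant $\zeta_\infty$ are invariant under linear maps of the data. The constants hidden below depend only on these two numbers, $p$ and $\beta$.

Suppose $h(Q)>1$. Along the geodesic from $Q^*$ to $Q$, the function $h$ is convex and starts at $0$. By Lemma \ref{lem:basic}, it reaches $1$ at a point where $\varrho\leq\varrho_1$. Hence $h(Q)\geq\varrho(Q)/\varrho_1$. Convexity also gives $h(Q)\leq\|G(Q)\|_F\,\varrho(Q)$, so $g(Q)\geq1/(p\varrho_1)$. It follows too that every $Q\succ0$ satisfies $\varrho(Q)\leq\varrho_1\max\{1,h(Q)\}$.

Scaling $Q^*$ so that $I\preceq Q^*\preceq\kappa_*I$ shows that $h_0=h(I)\leq p\log\kappa_*$. Thus $\varrho=O(\log(2\kappa_*))$ on $\mL$, and $\log(4\kappa_0)=O(\log(2\kappa_*))$. Apply Corollary \ref{cor:count} with $s=0$, $\gamma=1/(p\varrho_1)$ and $\zeta\geq\min\{1,\zeta_\infty\}$. It shows that FW reaches $h_t\leq1$ within $O(\log^p(2\kappa_*))$ iterations. From that iterate on, Theorem \ref{thm:fw} applies with $\sigma\geq\sigma_1$, and each halving takes $O(\log^{p-1}(2\kappa_*))$ iterations.
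\end{proof}

\section{Proofs Missing from Section \ref{sec:low}}

In this section $f$ is the objective of the fixed instance, and $T$ is symmetric. We write the iterates on the $T$-image as $Q_t=TP_tT$. The gradient used by the algorithm is then $N_t=T^{-1}\nabla f(P_t)T^{-1}$, and \eqref{eq:step} becomes
\begin{align}\label{eq:pull}
P_{t+1}=P_t+\eta_t\frac{z_tz_t^\top}{P_t^{-1}[z_t]},\qquad \eta_t=-\frac{\nabla f(P_t)[z_t]}{P_t^{-1}[z_t]},\qquad z_t=\frac{T^{-1}v_t}{\|T^{-1}v_t\|}.
\end{align}
Also $h_t=h(P_t)$.

\subsection{Proof of Theorem \ref{thm:afw}}
Let $\chi$ be the value of $\kappa_0$ for the unstretched instance. It bounds the condition number of every $P_t$. For any $\omega>0$, the definition of $z_t$ gives
\begin{align}\label{eq:leak}
\|(I-\Pi)v_t\|\geq\omega\quad\Longrightarrow\quad\|\Pi z_t\|\leq\frac{1}{\omega\sqrt K}.
\end{align}
In each case we construct a continuous scale-invariant map $\Phi$ with $\Phi(P_0)\neq\Phi(P^*)$ such that
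\begin{align}\label{eq:slow}
\|\Phi(P_{t+1})-\Phi(P_t)\|\leq C_0K^{-j/2}|\eta_t| .
\end{align}
Here $j\in\{1,2\}$ is the number of the case, and $C_0$ does not depend on $K$.

This suffices. Indeed, let $\Delta=\|\Phi(P_0)-\Phi(P^*)\|$. By compactness and uniqueness of the minimizer, there is $\epsilon_0>0$ such that $h(P)\leq\epsilon_0$ implies $\|\Phi(P)-\Phi(P^*)\|\leq\Delta/2$. If $h_t\leq\epsilon_0$, then \eqref{eq:slow}, the Cauchy-Schwarz inequality and \eqref{eq:descent} give
\[
\frac\Delta2\leq C_0K^{-j/2}\sum_{\tau<t}|\eta_\tau|\leq C_0K^{-j/2}\sqrt{2ph_0t}.
\]
Hence $t=\Omega(K^j)$.

\paragraph{Case 1.} Take $\|e\|=1$. The matrix $Q_t-KP_t[e]\,ee^\top$ has trace norm at most $2p\sqrt K\|P_t\|$. Since $\ip{N_t}{Q_t}=0$, it follows that $|N_t[e]|\leq2p\chi K^{-1/2}\|N_t\|$. By \eqref{eq:afw},
\[
\theta\|N_t\|\leq|N_t[v_t]|\leq|N_t[e]|+3\|(I-\Pi)v_t\|\,\|N_t\| .
\]
So for $K\geq(8p\chi/\theta)^2$, every admissible $v_t$ satisfies the premise of \eqref{eq:leak} with $\omega=\theta/4$. Let $\Phi(P)=Pe/\|Pe\|$. By \eqref{eq:pull},
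\[
\|\Phi(P_{t+1})-\Phi(P_t)\|\leq\frac{2\|(P_{t+1}-P_t)e\|}{\|P_te\|}\leq2\chi|\eta_t|\,\|\Pi z_t\| ,
\]
which gives \eqref{eq:slow} with $j=1$.

\paragraph{Case 2.} Let $\omega=\sqrt{\beta/2}$. On each iteration, take a unit eigenvector of $N_t$ for an eigenvalue of largest magnitude. Rotate it towards $E^\perp$, by an angle $\varphi$ with $0\leq\sin\varphi\leq\omega$, to obtain $v_t$ with $\|(I-\Pi)v_t\|\geq\omega$. This vector is admissible, since
\[
|N_t[v_t]|\geq(\cos^2\varphi-\sin^2\varphi)\|N_t\|\geq(1-\beta)\|N_t\| .
\]
Let $\Phi(P)=\Pi P\Pi/\|\Pi P\Pi\|$. As before, $\|\Phi(P_{t+1})-\Phi(P_t)\|\leq2\chi|\eta_t|\,\|\Pi z_t\|^2$, which gives \eqref{eq:slow} with $j=2$. \qed

\subsection{Proof of Theorem \ref{thm:fwlow}}
All constants hidden by $O(\cdot)$ in this proof depend only on $p$.

\paragraph{The instance.} Take $p$ copies of each vector in $\{\pm1\}^p$ and $2^p$ copies of each standard basis vector $e_j$. A $k$-dimensional subspace contains at most $2^k$ distinct sign vectors, and so at most a fraction $(2^{k-p}+k/p)/2$ of the data. For $p\geq3$ and $0<k<p$, this is less than $k/p$. For $p=2$, each line contains at most a quarter of the data. Thus Assumption \ref{ass:TME} holds.

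For diagonal $P$ we have $\nabla f(P)=\frac12\big(P^{-1}-pP^{-2}/\Tr P^{-1}\big)$. Hence $P^*=I$, and the derivative $\mathcal H$ of $\nabla f$ at $I$ satisfies
\begin{align}\label{eq:H}
\mathcal H(e_je_j^\top)=\tfrac12\big(e_je_j^\top-I/p\big).
\end{align}
Let $F=e_{p-1}e_p^\top+e_pe_{p-1}^\top$. Since $\mathcal H$ is self-adjoint, \eqref{eq:H} shows that $\mathcal H(F)$ has zero diagonal. For a small constant $a>0$ and large $K$, let
\[
P_0=I+aF+a^{3/2}e_pe_p^\top,\qquad T^2=\operatorname{diag}(K,K^2,\dots,K^{p-1},K^{p+3}).
\]
The $T$-image has $\kappa_0=\Theta(K^{p+2})$. Also $h_0=\frac{a^2}{2}H_I(F)+O(a^{5/2})$, where $H_I(F)>0$.

For $j\leq p-1$, put $\xi_j(t)=-\nabla f(P_t)_{jj}$. Then $\xi_j(0)=a^{3/2}/(2p)+O(a^2)>0$. Let $\bar t\leq\infty$ be the first time at which $\xi_{p-1}(t)<1/K$.

\paragraph{The dynamics.} We construct a run in which, for all $t\leq\bar t$:
\begin{enumerate}
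\item[(i)] $P_t$ is diagonal apart from its last $2\times2$ block;
\item[(ii)] $\|P_t-I\|\leq2a$;
\item[(iii)] all $\xi_j(t)$ are positive.
\end{enumerate}
Suppose these hold up to some time $t<\bar t$. Up to sign, the data are invariant under a sign change of any coordinate. So $\nabla f(P_t)$ and $N_t$ have the same block structure as $P_t$. The $1\times1$ blocks of $N_t$ are $-\xi_jK^{-j}$, and its last block is
\[
K^{-(p-1)}\begin{pmatrix}-\xi_{p-1}&O(K^{-2})\\O(K^{-2})&O(K^{-4})\end{pmatrix}.
\]
Since $\xi_{p-1}\geq1/K$, the smallest eigenvalue of this block is $-\xi_{p-1}K^{-(p-1)}(1+O(1/K))$, with eigenvector $e_{p-1}+O(1/K)$.

Let $v_t$ be an exact eigenvector for $\lmin(N_t)$ that is supported on a single block. Call the number $j\leq p-1$ of this block the \emph{index} of the step, and put $s_t=\xi_j(t)$. For large $K$,
\begin{align}\label{eq:greedy}
\xi_i(t)\leq2s_t/K\qquad\text{for all }i<j .
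\end{align}
Moreover $z_t=\pm e_j+O(K^{-3})$, with no error term if $j<p-1$. By \eqref{eq:pull},
\[
P_{t+1}-P_t=s_t\big(e_je_j^\top+O(a+1/K)\big).
\]
By \eqref{eq:H}, for small $a$ and large $K$ we therefore have
\[
\left|\xi_i(t+1)-\xi_i(t)-s_t\Big(\frac1{2p}-\frac{\mathbf 1_{i=j}}{2}\Big)\right|\leq\frac{s_t}{4p^2}\qquad\text{for all }i\leq p-1 .
\]
This has three consequences:
\begin{enumerate}
\item[(a)] $\xi_j(t+1)\in[s_t/2,\,s_t]$;
\item[(b)] every other $\xi_i$ increases by an amount in $[s_t/(4p),\,s_t/p]$;
\item[(c)] for $j\leq k\leq p-1$, the sum $\xi_1+\dots+\xi_k$ decreases by at least $s_t/(4p)$.
\end{enumerate}
In particular, (i) and (iii) persist. By (c), $\sum_{\tau\leq t}s_\tau\leq4p\sum_i\xi_i(0)=O(a^{3/2})$. So $\|P_{t+1}-P_0\|=O(a^{3/2})$, which gives (ii) and completes the induction.

The gradient is $O(a)$ in the region (ii). Hence $h_0-h_t=O(a^{5/2})$ for all $t\leq\bar t$. We fix $a$ so small that this is less than $h_0/2$. It remains to bound $\bar t$ from below, and we may assume that it is finite.

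\paragraph{Counting.} Let $m=\lfloor\frac12\log_2K\rfloor$. By (a) and (b), the number of steps of index $p-1$ before $\bar t$ is at least $\log_2(K\xi_{p-1}(0))$. For large $K$ this is at least $m+1$.

Now consider two steps $t<t'<\bar t$ of the same index $j\geq2$, with only smaller indices between them. By \eqref{eq:greedy} and (b), for $K\geq2p$,
\[
\xi_{j-1}(t+1)\geq\frac{s_t}{4p},\qquad \sum_{i<j}\xi_i(t+1)\leq2s_t .
\]
By (c), $\sum_{t<\tau<t'}s_\tau\leq8ps_t$. By (a) and (b), $s_{t'}=\xi_j(t')\leq9s_t$. Applying \eqref{eq:greedy} at time $t'$ gives $\xi_{j-1}(t')\leq18s_t/K$. The value $\xi_{j-1}$ decreases only on steps of index $j-1$, and then by at most a factor of $2$. So for large $K$, at least $\log_2(K/(72p))\geq m+1$ such steps lie between $t$ and $t'$.

These steps leave at least $m$ gaps, and the same argument applies in each gap with $j-1$ in place of $j$. By induction on the index, $\bar t\geq m^{p-1}=\Omega(\log^{p-1}\kappa_0)$. \qed

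\end{document}
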